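# The minimax expected excess risk of non-convex optimization with discontinuous stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest worst-case expected excess risk attainable from $n$ observations in non-convex stochastic optimization, when the stochastic gradient may be discontinuous but is continuous in average. The upper and lower bounds match up to constants, logarithmic factors included, for every dimension $d$ and every noise moment $q\in[2,\infty]$. With bounded noise and two gradient evaluations per observation, the rate is $n^{-1/2}$ for $d\le2$, $n^{-1/2}\log n$ for $d=3$, and $n^{-2/(d+1)}$ for $d\ge4$. Algorithms that evaluate each observation once, such as SGHMC and SGLD, are strictly slower for every $d\ge2$. We also characterize the cost of certified optimization for an individual objective, up to logarithms and a parametric term. The results apply to quantile regression and to ReLU networks.

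## 1. Introduction

We study the problem
$$\text{minimize}\quad \mathbb R^d\ni\theta\mapsto u(\theta):=\mathbb E[U(\theta,X)],\tag{1}$$
where $u$ need not be convex and is accessible through an unbiased estimator $H(\theta,X)$ of $h:=\nabla u$. An estimator $\hat\theta$ is judged by its expected excess risk $\mathbb E[u(\hat\theta)]-\inf u$.

For quantile losses and ReLU networks, $H(\cdot,x)$ has jumps. Liang, Neufeld and Zhang [12] bound the expected excess risk of stochastic gradient Hamiltonian Monte Carlo (SGHMC) for such problems under *continuity in average*:
$$\mathbb E|H(\theta,X)-H(\theta',X)|\le L|\theta-\theta'|.\tag{2}$$
To certify risk $\varepsilon$, their Theorem 3.3 needs an inverse temperature $\beta$ of order at least $1/\varepsilon$, and its contraction rate is exponentially small in $\beta$. The certified number of observations is therefore at least exponential in $1/\varepsilon$. Moreover, (2) enters their convergence analysis through the Lipschitz continuity of $h$.

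This leaves two questions. How small can the excess risk be made with $n$ observations? Is (2) worth more than the Lipschitz continuity of $h$?

We answer both by computing the minimax risk. It is governed by a critical dimension between $2$ and $3$. Below it, global non-convex optimization has the parametric rate $n^{-1/2}$. Condition (2) raises the critical dimension above $2$ exactly when the noise has more than two moments and an observation may be used twice.

The hardest case is the critical dimension itself. There the error in reconstructing $u$ from its gradient is logarithmically correlated, and a union bound over the domain loses a factor $\sqrt{\log n}$. We remove this factor with a recursive search that never estimates $u$ uniformly.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, $\Theta:=[0,1]^d$ and $u^*:=\inf u$. The constants $c,C>0$ may change from line to line. They depend only on $d,q,L,\sigma$, as do the constants implicit in $\asymp$.

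## 2. Setting and Assumptions

### 2.1. Setting

Fix $p\in\{1,2\}$. A *$p$-point algorithm* works in rounds. In each round it chooses $p$ points of $\mathbb R^d$, using earlier answers and its own randomness. It then receives the values of $H(\cdot,X)$ at these points, for one fresh independent copy of $X$. At the end it outputs $\hat\theta$.

SGHMC, SGLD and ADAM are $1$-point algorithms, for any step sizes, temperatures and mini-batches.

### 2.2. Assumptions

Fix $L,\sigma>0$ and $q\in[2,\infty]$.

**Assumption 1.** The function $u$ is continuously differentiable and has a global minimizer in $\Theta$. The map $H$ is measurable, and $\mathbb E[H(\theta,X)]=h(\theta)$ for all $\theta$.

**Assumption 2.** Inequality (2) holds for all $\theta,\theta'\in\mathbb R^d$.

**Assumption 3.** $\|H(\theta,X)-h(\theta)\|_q\le\sigma$ for all $\theta\in\Theta$.

**Remark 2.1.** Assumptions 1–4 of [12] imply ours with $q=2$, after an affine change of variables. Indeed, the dissipativity bound in [12, Remark 2.3] confines the minimizers to a known cube, and [12, Remark 2.1] bounds the second moment of $H$ on that cube.

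Conversely, the problems used for the lower bound in Theorem 3.1 have $H=F+G$, where $F$ is deterministic, Lipschitz and dissipative, and $\|\sup_\theta|G(\theta,X)|\|_q\le\sigma$. Their data can be encoded in one uniform random variable. They therefore satisfy the assumptions of [12].

Set
$$\alpha:=\begin{cases}0,&p=1,\\ (q-2)/(q-1),&p=2,\end{cases}\qquad D:=2+\alpha,$$
where the fraction equals $1$ for $q=\infty$.

**Remark 2.2.** The gradient $h$ is $L$-Lipschitz, and $|h|\le L\sqrt d$ on $\Theta$. For $\theta,\theta'\in\Theta$, at most two rounds produce a *difference sample* $\Delta(\theta,\theta')$ with
$$\mathbb E[\Delta(\theta,\theta')]=h(\theta)-h(\theta'),\qquad \mathbb E|\Delta(\theta,\theta')|^2\le C|\theta-\theta'|^\alpha.\tag{3}$$
The proof is in Appendix A.

## 3. Main results and overview

Define
$$\mathcal R(n):=\inf\sup\big(\mathbb E[u(\hat\theta)]-u^*\big).$$
The infimum is over $p$-point algorithms with at most $n$ rounds, and the supremum is over problems satisfying Assumptions 1–3.

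**Theorem 3.1.** *For all $d\ge1$, $q\in[2,\infty]$, $p\in\{1,2\}$ and $n\ge2$,*
$$\mathcal R(n)\asymp\begin{cases}n^{-1/2},&d<D,\\ n^{-1/2}(\log n)^{(1+\alpha)/2},&d=D,\\ n^{-2/(d+2-\alpha)},&d>D.\end{cases}$$

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $p=1$ or $q=2$ | $n^{-1/2}$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-2/5}$ | $n^{-2/(d+2)}$ |
| $p=2$, $2<q<\infty$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/(5-\alpha)}$ | $n^{-2/(d+2-\alpha)}$ |
| $p=2$, $q=\infty$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-2/(d+1)}$ |

*Table 1. The minimax expected excess risk.*

The worst objectives are almost flat. For a given objective, the exponent depends on the size of its set of near-minimizers. Let $N_k(\lambda)$ be the number of dyadic subcubes of $\Theta$ of side $2^{-k}$ that meet $\{u\le u^*+\lambda\}$. For $\varepsilon=4^{-J}$ with $J\ge1$, put
$$\mathcal C(u,\varepsilon):=\max_{0\le k\le j\le J}16^j\,2^{-kD}N_k(4^{-j}).$$
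An algorithm with a stopping rule is *$(\varepsilon,\delta)$-correct* if, on every problem satisfying Assumptions 1–3, it stops almost surely and $\mathbb P(u(\hat\theta)\le u^*+\varepsilon)\ge1-\delta$.

**Theorem 3.2.** *Let $\varepsilon=4^{-J}$ and $0<\delta\le1/4$.*

*(i) There is an $(\varepsilon,\delta)$-correct algorithm which, on every problem satisfying Assumptions 1–3, stops within $CJ^4(J+\log(1/\delta))\,\mathcal C(u,\varepsilon)$ rounds with probability at least $1-\delta$.*

*(ii) Let $u$ have an $L/2$-Lipschitz gradient, a global minimizer in $\Theta$, and none on $\partial\Theta$. There is a stochastic gradient for $u$ satisfying Assumptions 1–3 on which every $(\varepsilon,\delta)$-correct algorithm needs, in expectation, at least*
$$\big(c\,\mathcal C(u,\varepsilon)-C_u\varepsilon^{-2}\big)\log(1/\delta)$$
*rounds. Here $C_u$ does not depend on $\varepsilon$ or $\delta$.*

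For example, suppose that the minimizers form a compact $d_0$-dimensional submanifold of the interior of $\Theta$, and that $u$ grows quadratically away from it. Then $\mathcal C(u,\varepsilon)$ has order $\varepsilon^{-2}+\varepsilon^{-(d_0+2-\alpha)/2}$. For $p=2$ and bounded noise, the parametric rate is thus attained up to logarithms in every dimension $d$, provided $d_0\le3$.

**Remark 3.3.** Let $p=2$ and $d\ne D$. The lower bound in Theorem 3.1 persists if observations may be stored and re-evaluated adaptively without limit, with $n$ counting evaluations. It holds even if each $H(\cdot,x)$ is required to be a gradient. See Appendix A. We make no such claim for $d=D$.

### 3.1. Related papers and discussion

Conditions related to (2) appear in the stochastic approximation literature [4, 7]. Langevin-type algorithms with discontinuous stochastic gradients are analyzed in [5, 12, 13, 16]. These papers give upper bounds for particular algorithms. We know of no earlier determination of the minimax excess risk for this class.

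With exact gradients, the classical rate is $n^{-2/d}$ [14]. With independently perturbed function values, it is $n^{-2/(d+4)}$ up to logarithms [15]. Theorem 3.1 places stochastic gradients between these two. Hall and Yatchew [9] showed that derivative data can reduce the effective dimension in nonparametric regression.

The multi-point oracle is that of Arjevani et al. [1]. Fradin et al. [8] consider average smoothness conditions that include (2), with noise moments of order at most $2$. Both papers concern stationary points in high dimension. Our results concern global minima in fixed dimension, and our constants grow at least exponentially with $d$.

Several ideas are borrowed. Lemma 5.1 adapts multilevel Monte Carlo for parametric integration [10]. Proposition 5.6 adapts median elimination [6]. Theorem 3.2 follows the approach to near-optimal sets and certificates in [2, 3], and uses the change of measure in [11]. The main new ingredient is the search in Proposition 5.7.

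## 4. Applications

### 4.1. Nonlinear quantile regression

Let $X=(Y,Z)$, $a\in(0,1)$, $l_a(s):=(a-\mathbf 1_{s<0})s$, and
$$U(\theta,X):=l_a(Y-f(\theta,Z))+\lambda_r|\theta|^2,\qquad\lambda_r>0.$$
Suppose that $Y-f(0,Z)$ is integrable, that $\nabla_\theta f$ is bounded by $M$ and $M$-Lipschitz in $\theta$, and that the conditional density of $Y$ given $Z$ is at most $M$. Then
$$H(\theta,X)=(\mathbf 1_{Y<f(\theta,Z)}-a)\nabla_\theta f(\theta,Z)+2\lambda_r\theta.$$
The indicators at $\theta$ and $\theta'$ differ with probability at most $M^2|\theta-\theta'|$. Hence (2) holds with $L=M^3+M+2\lambda_r$. The noise is bounded by $2M$, and minimizers satisfy $|\theta|\le M/(2\lambda_r)$. After rescaling, the upper bounds in the last row of Table 1 apply.

### 4.2. ReLU networks

Consider the transfer learning problem of [12, Proposition 4.2], under the hypotheses stated there. That proposition verifies (2) and dissipativity. Its proof bounds $|H(\theta,x)-2\lambda_r\theta|$ by a multiple of $(1+|x|)^2$.

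Assumption 3 therefore holds whenever $\mathbb E|X|^{2q}<\infty$, and it holds with $q=\infty$ for bounded data. In the latter case, for $d\ge4$, expected excess risk $\varepsilon$ is reached with $O(\varepsilon^{-(d+1)/2})$ observations.

## 5. Proof of Main Theorems

### 5.1. Introduction of auxiliary quantities

A cube of *level* $k$ is a dyadic subcube of $\Theta$ of side $2^{-k}$. Write $c_Q$ for the center of $Q$, $Q^+$ for its dyadic parent, and $\bar u(Q)$ for the mean of $u$ over $Q$. For $Q$ of level $k$, Taylor's formula gives
$$|u(c_Q)-\bar u(Q)|\le Ld\,4^{-k},\qquad \bar u(Q)\le u^*+Ld\,4^{-k}\ \text{ if $Q$ contains a minimizer}.\tag{4}$$

Put $e_Q:=\bar u(Q)-\bar u(Q^+)$. Summing these increments along the ancestors of $Q$ gives $\bar u(Q)-\bar u(\Theta)$.

Let $z$ be the common corner of $Q$ and $Q^+$, and let $P_t:=z+t(Q^+-z)$. Differentiating the mean of $u$ over $P_t$ yields
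$$e_Q=\int\langle\kappa_Q(y),h(y)\rangle\,\mathrm dy,\qquad\kappa_Q(y):=-\int_{1/2}^1\frac{(y-z)\mathbf 1_{P_t}(y)}{t\operatorname{vol}(P_t)}\,\mathrm dt.\tag{5}$$
The kernel $\kappa_Q$ is supported in $Q^+$ and bounded by $C2^{k(d-1)}$. Applying (5) to linear functions gives $\int\kappa_Q=c_Q-c_{Q^+}$.

A *table* is a finite family of estimators computed from rounds whose query points are specified in advance, possibly at random. An algorithm *reads* an entry by performing those of the required rounds that it has not yet performed. The *cost* is the number of rounds performed.

Since rounds are independent, we may regard all tables as drawn before the algorithm starts. Different tables use independent rounds. The cost bounds for tables hold pathwise, so the entries read may be chosen adaptively.

We use the following consequence of Hoeffding's inequality.

**(M)** Suppose that, with probability at least $3/4$, all entries in a given set are within $\delta$ of their targets. For $t\ge1$, the entrywise median of $O(t)$ independent copies has the same property with probability at least $1-e^{-t}$.

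Finally, for $0<\varepsilon\le1$, set
$$n(\varepsilon):=\begin{cases}\varepsilon^{-2},&d<D,\\ \varepsilon^{-2}(\log(e/\varepsilon))^{1+\alpha},&d=D,\\ \varepsilon^{-(d+2-\alpha)/2},&d>D.\end{cases}$$
An *$\varepsilon$-scheme* is an algorithm with two properties on every admissible problem. Its expected cost is at most $Cn(\varepsilon)$, and its output lies in $\Theta$ and has excess risk at most $C\varepsilon$ with probability at least $3/4$. Since $u-u^*\le Ld$ on $\Theta$, only small $\varepsilon$ needs attention.

### 5.2. Preliminary estimates

The following lemmas are proved in Appendix B.

**Lemma 5.1.** *Let $k\ge1$ and $0<\tau\le2^{-kD}$. There is a table of unbiased estimators of $e_Q$, for $Q$ of level $k$, with variances at most $C\tau$. Reading the entries of a family of cubes costs at most*
$$C\tau^{-1}\sum_{i=0}^kM_i\,2^{-iD-3(k-i)/2},\tag{6}$$
*where $M_i$ is the number of level-$i$ cubes containing a member of the family. If $d\ge D$, $0<\nu\le1/d$, and the family has total volume at most $V$, then the cost is at most*
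$$C\tau^{-1}V^\nu2^{k(d-D)}.\tag{7}$$

An entry lies *inside* $Q$ if it is indexed by a proper subcube of $Q$.

**Lemma 5.2.** *Let $d=D$, $K\ge1$ and $0<\tau\le2^{-KD}$. There is a table $(\hat e_Q)$, indexed by the cubes of levels $1,\dots,K$, with the following properties.*

*(i) For nested cubes $Q_j\supset\dots\supset Q_k$ of levels $j,\dots,k$,*
$$\mathbb E\max_{j<i\le k}\Big|\sum_{l=j+1}^i(\hat e_{Q_l}-e_{Q_l})\Big|^2\le C\tau(k-j).$$

*(ii) Reading all entries inside a family of cubes whose union has volume $V$ costs at most $CK^\alpha V^{1/d}/\tau$.*

The next lemma supplies the noise for the lower bounds.

**Lemma 5.3.** *There is $c_0>0$ with the following property. Let $0<r\le1$. To each $g$ whose gradient is $c_0$-Lipschitz and bounded by $c_0r$, one can associate an unbiased estimator $G_g$ of $\nabla g$ such that:*

*(i) $G_g$ satisfies (2) with constant $L/2$, and $\|\sup_\theta|G_g(\theta,X)|\|_q\le\sigma/2$.*

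*(ii) For a round at $\theta,\theta'$, the laws $P_0,P_g$ of the answer under $G_0,G_g$ satisfy*
$$\mathrm{KL}(P_0\|P_g)\le Cr^{-\alpha}\Big(|\nabla g(\theta)|^2+|\nabla g(\theta')|^2+\frac{|\nabla g(\theta)-\nabla g(\theta')|^2}{\min\{1,|\theta-\theta'|/r\}}\Big).\tag{8}$$
*For $p=1$ we take $\theta'=\theta$. The fraction is zero when $\theta'=\theta$.*

**Lemma 5.4.** *If $\varepsilon$-schemes exist for all $\varepsilon\in(0,1]$, then for each such $\varepsilon$ some algorithm uses at most $Cn(\varepsilon)$ rounds and has expected excess risk at most $C\varepsilon$.*

### 5.3. Proof of main results

The following propositions are proved in Appendix C.

**Proposition 5.5.** *If $d<D$, then $\varepsilon$-schemes exist.*

**Proposition 5.6.** *If $d>D$, then $\varepsilon$-schemes exist.*

**Proposition 5.7.** *If $d=D$, then $\varepsilon$-schemes exist.*

**Proposition 5.8.** *If $\varepsilon\le c$ and $n\le c\,n(\varepsilon)$, then $\mathcal R(n)\ge\varepsilon/2$.*

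**Proof of Theorem 3.1.** By Propositions 5.5–5.7 and Lemma 5.4, $\mathcal R(n)\le C\varepsilon$ whenever $n\ge Cn(\varepsilon)$. Proposition 5.8 gives the converse. Inverting $n(\cdot)$ proves the theorem for large $n$. Since $\mathcal R$ is bounded and nonincreasing, adjusting the constants covers all $n\ge2$. ∎

Fix a smooth function $g_0:\mathbb R^d\to[-1,0]$, supported in the unit ball, with $g_0(0)=-1$. Let $0<s\le1$ and $0<a\le cs^2$. Lemma 5.3 with $r=s$ applies to $g=a\,g_0((\cdot-z)/s)$ and gives
$$\mathrm{KL}(P_0\|P_g)\le Ca^2s^{-D}\,\mathbf 1\{|\theta-z|\le s\ \text{ or }\ |\theta'-z|\le s\}.\tag{9}$$

**Proof of Theorem 3.2.** (i) Initially retain $\Theta$. At stage $j\ge1$, consider the dyadic children $Q$ of the retained cubes, and estimate $\bar u(Q)-\bar u(\Theta)$ for each of them.

To do so, use fresh tables from Lemma 5.1 at each level $k\le j$, with $\tau=c16^{-j}/j^2$, and take medians of $O(j+\log(1/\delta))$ copies. By (M) and a union bound, all estimates at stage $j$ have error at most $4^{-j}$, except with probability $\delta2^{-j}$. Retain the cubes whose estimate is within $(Ld+2)4^{-j}$ of the smallest one.

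Suppose that all estimates have this accuracy. By (4), a cube containing a minimizer is always retained, and each retained cube has $\bar u(Q)\le u^*+C4^{-j}$. After $J+j_1$ stages, for a constant $j_1$, the center of any retained cube has excess risk at most $\varepsilon$.

At stage $j$, the numbers in (6) satisfy $M_i\le2^dN_i(C4^{-j})$. Choose a constant $j_0\ge j_1$ with $4^{j_0}\ge C$. If $j':=j-j_0\ge0$, then
$$N_i(C4^{-j})\le2^{dj_0}N_{\min(i,j')}(4^{-j'}).$$
Hence $16^j2^{-iD}M_i\le C\,\mathcal C(u,\varepsilon)$, and this is also clear for $j<j_0$. Each table thus costs at most $Cj^2\mathcal C(u,\varepsilon)$. Summing over copies, levels and stages proves (i).

(ii) Let $(k,j)$ attain the maximum defining $\mathcal C(u,\varepsilon)$. Put $\lambda:=4^{-j}$ and $s:=C_12^{-k}$, with $C_1$ so large that $a=3\lambda$ satisfies the condition $a\le cs^2$ of (9).

If $k$ exceeds a constant depending on $u$, then every ball of radius $s$ centered in $\Theta\cap\{u\le u^*+\lambda\}$ lies in $\Theta$. Otherwise $\mathcal C(u,\varepsilon)\le C_u\varepsilon^{-2}$, and there is nothing to prove.

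Choose $N\ge cN_k(\lambda)$ disjoint such balls, with centers $z_i$, and let $g_i:=3\lambda g_0((\cdot-z_i)/s)$. Compare $H=\nabla u+G_0$ with the admissible alternatives $\nabla u+G_{g_i}$, all with $r=s$.

Under alternative $i$, every point with excess risk at most $\varepsilon$ lies in ball $i$. So the output lies there with probability at least $1-\delta$. Under $H$, this probability exceeds $1/2$ for at most one $i$. For each other $i$, data processing shows that the relative entropy between the stopped transcripts is at least
$$\tfrac12\log\frac1{4\delta(1-\delta)}\ge c\log(1/\delta).$$
A round meets at most two balls. By the chain rule and (9), the expected number of rounds under $H$ is at least $c(N-1)s^D\lambda^{-2}\log(1/\delta)$. This proves (ii). ∎

## Appendix A. Proofs of Sections 2 and 3

**Proof of Remark 2.2.** Jensen's inequality shows that $h$ is $L$-Lipschitz. The bound on $|h|$ follows because $h$ vanishes at a point of $\Theta$.

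For $p=1$, take $\Delta=H(\theta,X)-H(\theta',X')$ with independent $X,X'$. For $p=2$, take $X'=X$. Then $\|\Delta\|_q\le2\sigma+L\sqrt d$, and Hölder's inequality gives
$$\mathbb E|\Delta|^2\le(\mathbb E|\Delta|)^\alpha\|\Delta\|_q^{2-\alpha}\le C|\theta-\theta'|^\alpha.\qquad∎$$

**Proof of Remark 3.3.** Let $u_0:=\frac L4\operatorname{dist}(\cdot,\Theta)^2$, let $Z$ be uniform on $[1/4,3/4]^d$, and let $s\le1/16$. Put $g:=cs^2g_0((\cdot-Z)/s)$ and $\pi:=s^{2-\alpha}$. Given $Z$, the oracle $H=\nabla u_0+(X/\pi)\nabla g$ with $X\sim\mathrm{Bernoulli}(\pi)$ is admissible for small $c$.

Its answers equal $\nabla u_0$ until an evaluation has $X=1$ and lies within distance $s$ of $Z$. Comparing with the run on the oracle $\nabla u_0$, this happens with probability at most $n\pi(4s)^d$. The output of that run is within distance $s$ of $Z$ with probability at most $1/4$. Taking $s=cn^{-1/(d+2-\alpha)}$ gives risk at least $cs^2$.

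For the bound $cn^{-1/2}$, fix a small smooth $g$ supported in $\Theta$ with $\max g=-\min g>0$. Take $H=\nabla u_0+X\nabla g$, where $X$ is a sign with mean $\pm cn^{-1/2}$. The two laws of $n$ observations have total variation distance at most $1/2$. At every point, the two excess risks add up to at least $cn^{-1/2}$. The bound follows. ∎

## Appendix B. Proofs of Section 5.2

**Proof of Lemma 5.1.** Put $b_i:=\lceil\tau^{-1}2^{-iD-3(k-i)/2}\rceil$. The number inside the ceiling is at least $1$.

For $\Theta$, average $b_0$ samples of $H(c_\Theta,X)$. For each cube $R$ of level $1\le i<k$, average $b_i$ samples of $\Delta(c_R,c_{R^+})$. Summing along the ancestors of a cube $P$ of level $k-1$ gives an unbiased estimator $\hat h_P$ of $h(c_P)$. By (3), its mean squared error is at most
$$C\sum_{i<k}\frac{2^{-i\alpha}}{b_i}\le C\tau4^k\sum_{i<k}2^{-(k-i)/2}\le C\tau4^k.$$

For $Q$ with parent $P$, add to $\langle c_Q-c_P,\hat h_P\rangle$ the average of $b_k$ independent copies of
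$$\operatorname{vol}(P)\,\langle\kappa_Q(Y),\Delta(Y,c_P)\rangle,\qquad Y\text{ uniform on }P.$$
The result is unbiased by (5). Each copy has second moment at most $C2^{-kD}$, so the total variance is at most $C\tau$. Counting samples gives (6).

For (7), use
$$M_i\le\min\{2^{id},V2^{kd}\}\le2^{id}V^\nu2^{k-i},\qquad 2^{i(d-D)}\le2^{k(d-D)}.\qquad∎$$

**Proof of Lemma 5.2.** Either $(d,\alpha)=(3,1)$ or $(d,\alpha)=(2,0)$. In the first case, use independent tables from Lemma 5.1 at the $K$ levels. Doob's inequality gives (i), and (7) gives (ii).

In the second case, all levels share their samples. In each cube of level $K$, draw $b:=\lceil4^{-K}/\tau\rceil$ uniform points $Y$, and evaluate $H$ once at each with a fresh observation. Put
$$\hat e_Q:=\frac{4^{-K}}b\sum_Y\langle\kappa_Q(Y),H(Y,X_Y)\rangle.$$
This is unbiased. Entries inside a cube use only samples in that cube, which gives (ii).

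If $\kappa_Q$ is replaced by any kernel $\kappa$, the contribution of a union $E$ of level-$K$ cubes has variance at most $C\tau\int_E|\kappa|^2$. The $i$-th partial sum in (i) has kernel $\sum_{l=j+1}^i\kappa_{Q_l}$.

On $Q_{l-1}\setminus Q_l$, this kernel is the same for all $i\ge l$ and is bounded by $C2^l$. These disjoint regions therefore contribute independent centered errors, each of variance at most $C\tau$. On $Q_i$ the kernel is bounded by $C2^i$, so the remaining error $R_i$ also has variance at most $C\tau$.

Now apply Doob's inequality to the independent errors, and use $\max_iR_i^2\le\sum_iR_i^2$. ∎

**Proof of Lemma 5.3.** First let $p=2$. Take $c_1>0$ small, and put
$$c_0:=\frac{c_1}{2d},\qquad\pi:=r^{2-\alpha},\qquad a:=c_1r^{\alpha-1},\qquad\mu_i(\theta):=\frac{d\,\partial_ig(\theta)}{c_1r}\in[-\tfrac12,\tfrac12].$$
The observation consists of the following independent objects:

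- a variable $\xi\sim\mathrm{Bernoulli}(\pi)$;
- a uniform index $I\in\{1,\dots,d\}$;
- a uniformly shifted cubic grid of mesh $r$;
- a uniform mark in $[-1,1]$ for each cell of the grid.

Let $S(\theta)=1$ if the mark of the cell containing $\theta$ is below $\mu_I(\theta)$, and $S(\theta)=-1$ otherwise. Define $G_g(\theta,X):=a\,\xi\,S(\theta)\,\mathbf e_I$, where $\mathbf e_I$ is a coordinate vector. Its mean is $\nabla g(\theta)$, and $\|a\xi\|_q=c_1$.

The probability $\rho$ that the grid separates $\theta$ from $\theta'$ satisfies $\rho\asymp\min\{1,|\theta-\theta'|/r\}$. Given $I$, write $w:=(1+\mu_I(\theta))/2$ and $w':=(1+\mu_I(\theta'))/2$. The pair of signs has law
$$P(+,-)=(1-\rho)(w-w')_++\rho w(1-w'),\qquad P(+,+)=w-P(+,-),$$
with symmetric formulas for the other two outcomes. The signs thus differ with probability at most $(\sqrt d+1)|\theta-\theta'|/r$. Since $\pi a=c_1r$, (i) holds for small $c_1$.

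The two unequal outcomes have probabilities at least $\rho/16$. These probabilities differ from their values at $g=0$ by at most
$$|w-w'|+\rho\big(|\mu_I(\theta)|+|\mu_I(\theta')|\big).$$
The two equal outcomes have probabilities at least $1/16$, and these change by at most $C(|\mu_I(\theta)|+|\mu_I(\theta')|)$. Bound the relative entropy by the $\chi^2$-divergence, average over $I$, and multiply by $\pi$. As $\pi/r^2=r^{-\alpha}$, this gives (8).

For $p=1$, use the construction with $r=1$, whatever the given value of $r$. ∎

**Proof of Lemma 5.4.** Stop each scheme at four times its expected-cost bound, returning $0$ if it has not finished. It still succeeds with probability at least $1/2$.

For each $j\ge0$ with $\varepsilon_j:=2^j\varepsilon\le1$, run the $\varepsilon_j$-scheme $2(j+1)$ times. Since $n(\varepsilon_j)\le4^{-j}n(\varepsilon)$, the total cost is at most $Cn(\varepsilon)$. After enlarging $C$, the last group always succeeds. The first group $j_*$ containing a success satisfies $\mathbb P(j_*\ge j)\le4^{-j}$, so $\mathbb E[\varepsilon_{j_*}]\le2\varepsilon$.

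For each output $x$ of group $j$, estimate
$$u(x)-u(0)=\int_0^1\langle h(tx),x\rangle\,\mathrm dt$$
from $\lceil\varepsilon^{-2}2^{-j}(j+1)^3\rceil$ evaluations at uniform values of $t$. In total this costs at most $C\varepsilon^{-2}$. The error $\zeta_x$ satisfies
$$\mathbb E(|\zeta_x|-\varepsilon_j)_+\le\mathbb E[\zeta_x^2]/\varepsilon_j\le C\varepsilon(j+1)^{-3}.$$
Hence the sum $\Sigma$ of these positive parts over all outputs has mean at most $C\varepsilon$.

Return the output that minimizes its estimate plus its $\varepsilon_j$. Comparing with a success in group $j_*$, its excess risk is at most $C\varepsilon_{j_*}+2\Sigma$. ∎

## Appendix C. Proofs of Section 5.3

In the next three proofs, $\varepsilon$ is small and the depth $K$ satisfies $4^{-K}\le\varepsilon$ and $\varepsilon^2\le2^{-3K}$. Thus any $\tau\le\varepsilon^2$ is allowed in Lemmas 5.1 and 5.2. Cubes of level $K$ are called *leaves*. By (4), it suffices to find a leaf whose mean is within $C\varepsilon$ of the smallest leaf mean, and to output its center.

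**Proof of Proposition 5.5.** Let $K:=\lceil\frac12\log_2(1/\varepsilon)\rceil$. At level $k$, take the median of $O(k)$ tables from Lemma 5.1 with $\tau=c\varepsilon^2/k^4$. By (M), each entry has error at most $\varepsilon/k^2$, except with probability $2^{-k(d+1)-2}$.

With probability at least $3/4$, all values $\bar u(x)-\bar u(\Theta)$ at leaves $x$ are then known within $2\varepsilon$. Choose the leaf with the smallest estimate. By (6) and $d<D$, the cost is at most
$$C\varepsilon^{-2}\sum_{k\ge1}k^5\sum_{i\le k}2^{i(d-D)-3(k-i)/2}\le C\varepsilon^{-2}.\qquad∎$$

**Proof of Proposition 5.6.** Take the same $K$, and put $\omega:=\min\{d-D,1\}/4$ and $\nu:=\omega/d$. Let $S_0$ be the set of all leaves.

At stage $\ell=0,\dots,Kd-1$, estimate $\bar u(x)-\bar u(\Theta)$ for all $x\in S_\ell$. Use fresh tables from Lemma 5.1, with
$$\tau=\varepsilon^2\,2^{-\omega(K-k)-\nu\ell/2}$$
at level $k$. Let $S_{\ell+1}$ be the half of $S_\ell$ with the smaller estimates.

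Given $S_\ell$, the errors satisfy $\mathbb E|\zeta_x|\le C\varepsilon2^{-\nu\ell/4}$. Let $y$ minimize $\bar u$ on $S_\ell$. If $y$ is discarded, every survivor $x$ has $\bar u(x)\le\bar u(y)+|\zeta_y|+|\zeta_x|$. Averaging over the survivors shows that, in either case,
$$\min_{S_{\ell+1}}\bar u\le\min_{S_\ell}\bar u+|\zeta_y|+\frac2{|S_\ell|}\sum_{x\in S_\ell}|\zeta_x|.$$
Summing over $\ell$, the last survivor is within $C\varepsilon$ of the best leaf in expectation. Markov's inequality gives the required success probability.

The level-$k$ ancestors of $S_\ell$ have volume at most $2^{(K-k)d-\ell}$. By (7), the total cost is at most
$$C\varepsilon^{-2}2^{K(d-D)}\sum_{\ell\ge0}\sum_{k\le K}2^{-\nu\ell/2-(K-k)(d-D-2\omega)}\le C\varepsilon^{-(d+2-\alpha)/2}.\qquad∎$$

**Proof of Proposition 5.7.** Let $m:=\lceil(\frac12\log_2(1/\varepsilon))^{1/2}\rceil$ and $K:=m^2$. Cubes of level $im$, for $0\le i\le m$, are called *blocks of generation $i$*. Each block that is not a leaf splits into $B:=2^{md}\ge4^m$ *sub-blocks* of the next generation. For $0\le\ell<m$, put $\delta_\ell:=\varepsilon/(\ell+1)^2$, so that $\delta_\ell\ge\varepsilon/K$.

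*Step 1: a fine table.* At each level, take the median of $O(K)$ tables from Lemma 5.1 with $\tau=c\varepsilon^2/K^4$. Summing entries gives an estimate $\Phi(W,x)$ of $\bar u(x)-\bar u(W)$, for each block $W$ and leaf $x\subset W$.

By (M), there is an event $\mathcal F$ of probability at least $1-2^{-K}$ on which all these estimates have error at most $\varepsilon/K$. By (7), reading $\Phi$ inside blocks whose union has volume $V$ costs at most
$$CK^6V^{1/d}\varepsilon^{-2}.\tag{10}$$

*Step 2: coarse tables.* For each $\ell<m$, we construct estimates $\Lambda_\ell(Q,W)$ of $\bar u(W)-\bar u(Q)$, for blocks $W\subset Q$, with two properties.

(a) For every leaf $y$, there is an event $\mathcal E_\ell(y)$ of probability at least $1-2^{-\ell-4}$ on which the following holds. If $A,Q$ are blocks with $y\subset A\subset Q$, and $W\subset A$ is at most two generations below $A$, then $\Lambda_\ell(Q,W)$ has error at most $\delta_\ell$.

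(b) Reading $\Lambda_\ell(Q,\cdot)$ for a family of blocks $Q$ whose union has volume $V$ costs at most
$$C(\ell+1)^5K^{1+\alpha}V^{1/d}\varepsilon^{-2}.\tag{11}$$

First take $O(\ell+1)$ copies of the table in Lemma 5.2 with $\tau=c\delta_\ell^2/K$. In each copy, sum the entries from $Q$ down to $A$, and let $\Lambda'(Q,A)$ be the median of these sums. For fixed $y$, Lemma 5.2(i) and (M) show that all $\Lambda'(Q,A)$ with $y\subset A\subset Q$ have error at most $\delta_\ell/3$, except with probability $2^{-\ell-5}$.

Next take $O(m)$ copies with $\tau=c\delta_\ell^2/m$. In the same way, form an estimate $\Lambda''(W)$ of the change in $\bar u$ from the preceding generation to $W$. Each has error at most $\delta_\ell/3$, except with probability $B^{-4}$.

Let $A_0$ be the block two generations above $W$, or $Q$ if $W$ is closer to $Q$ than that. Define $\Lambda_\ell(Q,W)$ as $\Lambda'(Q,A_0)$ plus the at most two terms $\Lambda''$ leading from $A_0$ to $W$.

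In the situation of (a), $A_0$ contains $y$, and at most $2mB^2$ terms $\Lambda''$ are involved altogether. Since $2mB^{-2}\le2^{-\ell-5}$ for large $m$, (a) follows. Property (b) follows from Lemma 5.2(ii) and $m^2=K$.

*Step 3: the search.* For each pair $(\ell,Q)$ with $Q$ not a leaf, draw in advance $2^m$ independent uniform sub-blocks of $Q$, called *probes*. We define a procedure $\mathsf S_\ell(Q)$ that returns a leaf of $Q$. If $Q$ is a leaf, it returns $Q$. Otherwise it proceeds as follows.

1. Minimize $\Lambda_\ell(Q,W)+\Phi(W,x)$ over probes $W$ and leaves $x\subset W$. Call the minimum $\gamma$ and the minimizing leaf $x_0$.

2. Visit every leaf of $Q$. Then, moving up one generation at a time, visit each block $W\subsetneq Q$ that has a marked sub-block. On visiting $W$, compute $x_W:=\mathsf S_{\ell+1}(W)$ and the score
$$s(W):=\Lambda_\ell(Q,W')+\Phi(W',x_W).$$
Here $W'$ is the sub-block of $W$ containing $x_W$, or $W'=W$ if $W$ is a leaf. Mark $W$ if $s(W)\le\gamma-5\delta_\ell$.

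3. If no sub-block of $Q$ is marked, return $x_0$. Otherwise return $x_W$ for the marked sub-block $W$ of least score.

Marks are local to each call. Each value $\mathsf S_\ell(Q)$ is computed at most once and stored. The algorithm returns $\mathsf S_0(\Theta)$. Every recursive call descends at least one generation, so calls on blocks that are not leaves have $\ell<m$.

*Step 4: accuracy.* Let $y$ be a leaf of smallest mean. The event $\mathcal F\cap\bigcap_\ell\mathcal E_\ell(y)$ has probability at least $3/4$. We show by downward induction on $\ell$ that, on this event, every call with $Q\supset y$ satisfies
$$\bar u(\mathsf S_\ell(Q))\le\bar u(y)+r_\ell,\qquad r_\ell:=9\sum_{\ell\le j<m}\delta_j.$$
This is clear for leaves. Otherwise write $v(x):=\bar u(x)-\bar u(Q)$. By (a) and the induction hypothesis, every visited block $W\supset y$ has
$$s(W)\le v(y)+r_{\ell+1}+2\delta_\ell.$$

Let $\hat s$ be the score of the returned leaf, with $\hat s=\gamma$ if $x_0$ is returned. In all cases $\hat s\le\gamma$. Follow the blocks containing $y$ upward from $y$.

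- If one of them is visited but not marked, then $\hat s\le\gamma\le v(y)+r_{\ell+1}+7\delta_\ell$.
- Otherwise the sub-block of $Q$ containing $y$ is marked, and $\hat s\le v(y)+r_{\ell+1}+2\delta_\ell$.

By (a) with $A=Q$, the returned leaf has $v\le\hat s+2\delta_\ell$. This completes the induction, and $r_0\le18\varepsilon$.

*Step 5: cost of the coarse tables.* Let $V_\ell$ be the volume of the union of the blocks $Q$, other than leaves, for which $\mathsf S_\ell(Q)$ is called.

Fix any leaf $y$, and suppose that $\mathcal F\cap\mathcal E_\ell(y)$ occurs. If $y$ contributes to $V_{\ell+1}$, then some call $\mathsf S_\ell(Q)$ visits a block $W\supset y$ because it has a marked sub-block $Z$. By (a) with $A=W$,
$$v(x_Z)\le s(Z)+2\delta_\ell\le\gamma-3\delta_\ell.$$
By (a) with $A=Q$, every leaf $x$ in a probe of $(\ell,Q)$ has $v(x)\ge\gamma-2\delta_\ell$.

Therefore the sub-block of $Q$ containing $y$ has a strictly smaller minimum leaf mean than every probe. This last event depends only on $u$, $y$ and the probes. If $y$ is uniform among the leaves of $Q$, exchangeability bounds its probability by $1/(2^m+1)$.

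There are $m$ possible generations for $Q$. Averaging over $y$ and using $\ell<m$, we obtain
$$\mathbb E[V_{\ell+1}]\le2^{-K}+2^{-\ell-4}+m2^{-m}\le C2^{-\ell/2}.$$
By (11) and Jensen's inequality, the expected cost of all coarse tables is at most
$$CK^{1+\alpha}\varepsilon^{-2}\sum_{\ell\ge0}(\ell+1)^52^{-\ell/(2d)}\le Cn(\varepsilon).$$

*Step 6: cost of the fine table.* The table $\Phi$ is read only inside the probes of a pair $(\ell,Q)$ and inside the sub-block containing $\mathsf S_\ell(Q)$. These occupy a fraction at most $(2^m+1)/B$ of $Q$.

Summing over $\ell$ and over generations, their union has volume at most $2m^22^{-m}$. By (10), the cost is at most
$$Cm^{12}(m^22^{-m})^{1/d}\varepsilon^{-2}\le C\varepsilon^{-2}.\qquad∎$$

**Proof of Proposition 5.8.** Let $u_0:=\frac L4\operatorname{dist}(\cdot,\Theta)^2$, and let $Z$ be uniform on $[1/4,3/4]^d$. Suppose that $g$ satisfies the hypotheses of Lemma 5.3 for some $r$, is supported in the ball of radius $1/16$, and has minimum $-\varepsilon$.

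The objective $u_0+g(\cdot-Z)$ with stochastic gradient $\nabla u_0+G_{g(\cdot-Z)}$ is admissible. Compare it with the oracle $\nabla u_0+G_0$, whose transcript is independent of $Z$. By the chain rule and (8), the relative entropy between the transcripts, averaged over $Z$, is at most $Cn\,I(g)$, where
$$I(g):=r^{-\alpha}\Big(\int|\nabla g|^2+\sup_{w\ne0}\frac{\int|\nabla g(\cdot+w)-\nabla g|^2}{\min\{1,|w|/r\}}\Big).$$

Under the comparison oracle, $|\hat\theta-Z|\le1/16$ has probability at most $1/4$. If $nI(g)\le c$, Pinsker's inequality shows that it has probability at most $1/2$ under the perturbed oracle. Outside that ball the excess risk is at least $\varepsilon$. So it suffices to find $g$ with $I(g)\le C/n(\varepsilon)$.

*The case $d\ne D$.* Take $g=\varepsilon g_0(\cdot/s)$ and $r=s$. Scaling gives $I(g)\le C\varepsilon^2s^{d-D}$. Choose $s=1/16$ if $d<D$, and $s=C\sqrt\varepsilon$ if $d>D$.

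*The case $d=D$.* Let $K:=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$, and spread the well over $K$ scales:
$$g(\theta):=\frac\varepsilon K\sum_{k=4}^{K+3}g_0(2^k\theta).$$
Then
$$|\nabla g(\theta)|\le\frac{C\varepsilon/K}{|\theta|+2^{-K}},\qquad|\nabla^2g(\theta)|\le\frac{C\varepsilon/K}{(|\theta|+2^{-K})^2}.$$
Since $\varepsilon4^K\le\sqrt\varepsilon$, Lemma 5.3 applies for every $r\in[2^{-K},1]$ once $\varepsilon$ is small.

If $(d,\alpha)=(2,0)$, take $r=2^{-K}$. Then $\int|\nabla g|^2\le C\varepsilon^2/K$, which also controls the quotient in $I(g)$ for $|w|\ge r$. For $|w|<r$, the quotient is at most $r^2\int|\nabla^2g|^2\le C\varepsilon^2/K^2$. Hence $I(g)\le C\varepsilon^2/K$.

If $(d,\alpha)=(3,1)$, take $r=1$. Then $\int|\nabla g|^2\le C\varepsilon^2/K^2$. For $|w|\le1$, splitting the integral at $|\theta|=2|w|$ gives
$$\int|\nabla g(\cdot+w)-\nabla g|^2\le\frac{C\varepsilon^2}{K^2}\Big(\int_{|\theta|\le3|w|}\frac{\mathrm d\theta}{|\theta|^2}+|w|^2\int_{|\theta|>2|w|}\frac{\mathrm d\theta}{|\theta|^4}\Big)\le\frac{C\varepsilon^2|w|}{K^2}.$$
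Hence $I(g)\le C\varepsilon^2/K^2$. In both cases $I(g)\le C/n(\varepsilon)$. ∎
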